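# THE LOGARITHMIC VALUE OF ACTION MARGINALS IN STACKELBERG MEAN-FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leader facing a large population can often count the followers in each state and the followers taking each action, without learning who does what. Anonymous (2026a) showed that under state observation (SO) the minimax regret in linear Stackelberg mean-field games is $\widetilde\Theta(T^{(r+1)/(r+2)})$, with effective dimension $r=\min\{d_F,A-1,X(B-1)\}$. How far marginal observation (MO) of the actions lowers this dimension was left open outside special cases. We show that exact action marginals are worth only $\Theta(\log X)$ of the $X$ follower states. With sufficiently many leader actions and follower features, and leader feature dimension at most $B\sqrt X$, the effective dimension under MO is $(B-1)(X-\Theta(\log X))$. With fewer leader actions, we obtain the exact MO rate and find that it equals the SO rate. In every regime, MO retains at least $(1-O(X^{-1/3}))r-1$ dimensions. The lower bounds use a multiscale construction in which each pair of mutually cancelling follower states halves the dimension that the learner saves. The matching upper bound combines a rigidity theorem for mixtures of quantal responses with a new bound on separated point–flat configurations in high dimension.

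## 1 INTRODUCTION

Population data often arrive as separate totals. A transport authority may know how many commuters live in each district and how many use each route, but not which districts use which routes. Its objective still depends on the missing joint table, and that table changes whenever the authority changes its policy.

Anonymous (2026a) formalized this problem for a leader with $A$ actions and quantal followers with $X$ states, $B$ actions and $d_F$ reward features. Observing the joint table permits $\widetilde O(\sqrt T)$ regret. Observing only the state marginal gives the rate of a continuum-armed bandit of dimension
$$r_{\rm SO}=\min\{d_F,A-1,X(B-1)\}.$$
When both marginals are observed, their bounds on the corresponding dimension $r_{\rm MO}$ are in general far apart. The lower bound never exceeds $X-1$, and the upper bound saves at most one dimension. We ask: *How much of the cost of hidden actions does the action marginal remove?*

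It removes very little, and we determine the amount up to a constant factor. When $A$ and $d_F$ are large, so that $r_{\rm SO}=(B-1)X$, and the leader feature dimension satisfies $d_L\le B\sqrt X$, we prove
$$r_{\rm MO}=(B-1)\big(X-\Theta(\log X)\big),$$
uniformly in $B$. If $A-1$ lies below $(B-1)(X-2\log_2X-O(1))$ and $d_F$ is large, the marginal does not change the exponent at all. For arbitrary $A,B,d_F,d_L$, it removes at most a fraction $O(X^{-1/3})$ of the dimension, plus one.

We then ask how much of the joint table must be hidden to cause this difficulty. Suppose that the leader sees the table in all but $m$ follower states. For even $B$, two hidden states already produce about half of $r_{\rm SO}$. For $m$ up to a small multiple of $\log X$, they produce a fraction $1-2^{-\Theta(m)}$ of it.

## 2 RELATED WORK

Our starting point is Anonymous (2026a), which gives the SO rate, a criterion for MO to improve it when $r_{\rm SO}=d_F$, and the MO rate in some cases with $d_F\le X$. We use its model, four auxiliary facts stated below, and variants of its support-reduction and second-derivative arguments. Chen et al. (2023) and Anonymous (2026b) treat observed follower actions. Our learner combines discretization (Kleinberg et al., 2008) with optimistic value iteration (Azar et al., 2017); the work lies in finding a small discretization.

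Grün and Leisch (2008) study identifiability of logit mixtures. Sussmann (1992) and Fefferman (1994) study it for sigmoid networks, the latter through complex singularities. We use singularities to bound how many mixture components can remain unidentified.

Our geometric theorem concerns a higher-dimensional form of the minimal distance problem. Cohen et al. (2025) and Pohoata (2026) determine its exponent for points and lines in the plane, and Maldague et al. (2025) obtain a power saving for lines in $\mathbb R^3$. Hunter et al. (2026) give constructions for lines in higher dimensions and also consider point–hyperplane matchings. We need Euclidean flats of growing codimension. Our proof borrows the high–low strategy of Roth (1972), the extremal phase-space box of Cohen et al. (2025), and the projection argument of Kaufman (1968). Our construction iterates, across scales, the convexity device of Behrend (1946), in the tangent-parabola form used by Hunter et al. (2026) and Pohoata (2026).

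## 3 PROBLEM FORMULATION

### 3.1 Games and observation regimes

Each episode has $H$ steps and a fixed initial state. At step $h$, the leader sees $z=(s,\mu)$, consisting of one of its $S$ states and a distribution $\mu$ on the follower states. It commits to a mixed action $p\in\Delta([A])$. Followers in state $x\in[X]$ choose $b\in[B]$ with probability
$$\nu(b\mid x)\propto\exp\Big(\eta\sum_a p(a)\langle\varphi(s,a,x,b),\theta_h^*\rangle\Big),$$
which gives the joint table $\mathcal P(x,b)=\mu(x)\nu(b\mid x)$. The leader draws $a\sim p$ and receives $\langle\phi(s,a,\mathcal P),\xi_h^*\rangle$. The next state $(s',\mu')$ has law $\langle\phi(s,a,\mathcal P),\omega_h^*\rangle$, where $\omega_h^*$ is a vector of signed measures, and $\mu'$ is deterministic under this law.

The known features $\varphi\in\mathbb R^{d_F}$ and $\phi\in\mathbb R^{d_L}$ have norm at most one, and $\phi$ is $L_\phi$-Lipschitz in $\mathcal P$. The unknown coefficients satisfy $\|\theta_h^*\|\le B_\Theta$ and $\|\xi_h^*\|\le1$. Leader rewards and follower rewards $\langle\varphi,\theta_h^*\rangle$ lie in $[0,1]$. The class $\mathfrak C$ consists of all such features and games satisfying Bellman closure with constant $R_U>1$ (Anonymous, 2026a, Section 3). Throughout, $S,H,A,X,B,d_L\ge2$.

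The leader always observes its own actions, rewards and states $z$. This is all it observes under SO. Under MO it also observes the action marginal $\alpha(b)=\sum_x\mathcal P(x,b)$.

### 3.2 Regret and effective dimension

Policies are fixed before each episode. Let $\mathfrak R^*_{\mathsf O}(T)$ be the minimax expected regret over $\mathfrak C$ in $T$ episodes under regime $\mathsf O$. Define
$$T_\rho=T^{\frac{\rho+1}{\rho+2}},\qquad r_{\mathsf O}=\inf\{\rho\ge0:\mathfrak R^*_{\mathsf O}(T)=O(T_\rho)\}.$$
In bounds involving $T$ or a resolution $\epsilon$, implicit constants depend only on the fixed dimensions and bounds.

Put $\ell=\lceil\log_2X\rceil$ and $B_0=1+32/(\eta\min\{1,B_\Theta\})$. Set $m_0=0$ if $B$ is even or $B\ge B_0$, and $m_0=B$ otherwise. Thus $m_0\le B_0$ for every $B$.

### 3.3 Four facts about the model

We use the following results of Anonymous (2026a).

**(F1)** (Lemma 10.) At most $Sd_L$ states $z$ are reachable at each step.

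**(F2)** (Lemma 9.) There is a finite grid $\mathcal G$ of commitments, depending only on $A,X,B$ and affinely spanning the simplex, with the following property. If two admissible follower parameters give the same action marginals at $z$ on $\mathcal G$, they do so at every commitment.

**(F3)** (Appendix B.5.) For every Borel continuation value in $[0,H]$, the reward plus expected continuation equals $\langle\phi(s,a,\mathcal P),\xi\rangle$ for some $\|\xi\|\le R_UH$.

**(F4)** (Appendix C.2.) Let $g$ be a 1-Lipschitz $[0,1]$-valued function of $\mathcal P$ that vanishes at the uniform table. There are admissible leader features, rewards and transitions, with $\mu$ always uniform and $\theta_h^*=0$ for $h\ge2$, such that every policy has value $c_1+c_2g(\mathcal P_1)$. Apart from the first-step population feedback, the observations depend on $\theta_1^*$ only through one bit with mean $1/2+c_3g(\mathcal P_1)\le3/4$. The positive constants $c_1,c_2,c_3$ do not depend on $g$.

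## 4 OPTIMISTIC LEARNING UNDER MARGINAL OBSERVATION

### 4.1 Commitment menus and optimistic planning

Fix $(h,z)$ and discard the follower states of mass zero. Let $u_\theta(p)$ be the table of logits, normalized so that its last column is zero. It has one row per follower state and is affine in $p$. Let $\mathcal P_\theta(p)$ be the resulting joint table.

By (F2), playing $\mathcal G$ reveals the *fiber* $F$ of admissible parameters that give the true action marginal at every commitment. By (F3), the objective at $(h,z)$ has the form
$$f_{\theta,\xi}(p)=\sum_ap(a)\langle\phi(s,a,\mathcal P_\theta(p)),\xi\rangle,\qquad\theta\in F,\quad\|\xi\|\le R_UH.\tag{1}$$
An *$\epsilon$-menu* is a finite set of commitments that contains an $O(\epsilon)$-optimal point of every function (1).

**Algorithm 1: Optimistic learning with menus**

Input: $T$ and $\rho$. Set $\epsilon=T^{-1/(\rho+2)}$. Before each episode, set $\bar V_{H+1}=0$ and define the policy backward in $h$:

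1. If $\mathcal G$ is unfinished at $(h,z)$, play its next point and set $\bar V_h(z)=H$.
2. Otherwise use a fixed smallest $\epsilon$-menu for the revealed fiber.
   - Give each unplayed menu item the index $H$.
   - For an item played $n\ge1$ times, average the reward plus $\bar V_{h+1}(z')$ over those plays, add $C\sqrt{\log(eT)/n}$, and truncate at $H$.
   - Play an item of largest index, and let $\bar V_h(z)$ be that index.

### 4.2 Theoretical guarantees

**Theorem 1 (MO regret upper bound).** *There is an absolute constant $X_0$ such that, if $X\ge X_0$ and $d_L\le B\sqrt X$, Algorithm 1 with*
$$\rho=(B-1)\Big(X-\frac{\log_2X}{216}\Big)$$
*has expected regret $O(T_\rho\log(eT))$ on $\mathfrak C$, for all $A$ and $d_F$.*

Two results keep the menus small. The first says that a response which the leader can steer in almost every direction is almost determined by its marginal.

**Theorem 2 (Rigidity of responses).** *Fix positive weights on at most $X$ rows, and let $k\ge(B-1)(X-\lambda)$. Consider a family of injective affine logit maps on $\mathbb R^k$ whose action marginals agree on an open set. It can be split into at most $(2X+1)^X$ classes, in each of which the maps coincide outside a common set of at most $6\lambda$ rows.*

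The second says that a few linear measurements cannot separate a nearly full-dimensional set of commitments, even when each commitment chooses its own measurements. Matrix norms are operator norms.

**Theorem 3 (Point–flat separation).** *Let $w\ge0$ and $D=2^{-9w}k\ge3w^2$. Suppose that $p_1,\dots,p_N\in[0,1]^k$ and $\Lambda_1,\dots,\Lambda_N\in\mathbb R^{w\times k}$ satisfy*
$$\|\Lambda_i\|\le1,\qquad|\Lambda_i(p_j-p_i)|>\epsilon\quad(i\ne j),$$
*where $0<\epsilon\le1$. Then $N\le C_k\,\epsilon^{-(k-D)}$.*

Exponential decay in $w$ is necessary: Appendix C.2 gives configurations with $N\gtrsim\epsilon^{-(k-2^{-w}k-w)}$.

**Why a logarithm?** Low-dimensional faces of the commitment simplex can be covered directly. On a face of dimension at least $(B-1)(X-\lambda)$, Theorem 2 leaves only $O(\lambda)$ unidentified rows, and their unknown slopes amount to $O(\lambda)$ linear measurements. Theorem 3 then saves a fraction $2^{-O(\lambda)}$ of the dimension. This exceeds $(B-1)\lambda$ until $\lambda$ is of order $\log X$. Appendices A and B give the proofs.

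## 5 MATCHING LOWER BOUNDS AND MINIMAX CHARACTERIZATION

### 5.1 Lower bounds

**Theorem 4 (MO regret lower bounds).** *The following hold for every $d_L\ge2$ and $T\ge1$.*

1. *If $v$ is an integer with $1\le v\le\min\{A-1,(B-1)(X-2\ell-2-m_0)\}$ and $d_F\ge(v+1)\ell+2B$, then $\mathfrak R^*_{\rm MO}(T)\gtrsim T_v$.*
2. *There is $C_0$, depending only on $\eta$ and $B_\Theta$, such that $\mathfrak R^*_{\rm MO}(T)\gtrsim T_\rho$ whenever $\rho=(1-C_0X^{-1/3})r_{\rm SO}-1$ is positive.*

**Why few hidden states suffice.** Most follower states simply copy the commitment into the joint table. They reveal nothing about $\theta$, but they allow the leader's payoff to depend on the commitment. Two states with opposite responses then carry one hidden affine function of the commitment. Choosing this function tangent to a paraboloid confines the good commitments to a ball of radius $\epsilon^{1/2}$. A second pair repeats the construction inside that ball and reaches $\epsilon^{3/4}$. After $w$ pairs, the radius is $\epsilon^{1-2^{-w}}$. Appendix C gives the proof.

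### 5.2 The minimax characterization

**Corollary 5 (Value of the action marginal).**

1. *If $A-1\le(B-1)(X-2\ell-2-m_0)$ and $d_F\ge A\ell+2B$, then both $\mathfrak R^*_{\rm MO}(T)$ and $\mathfrak R^*_{\rm SO}(T)$ are $\widetilde\Theta(T^{A/(A+1)})$.*
2. *If $A>X(B-1)$, $d_F\ge XB\ell$, $d_L\le B\sqrt X$ and $X\ge X_0$, then*
$$\boxed{\ \frac{\log_2X}{216}\le\frac{r_{\rm SO}-r_{\rm MO}}{B-1}\le2\lceil\log_2X\rceil+2+m_0.\ }$$

*Proof.* For part 1, take $v=A-1$ in Theorem 4. An MO learner can ignore the action marginal, so the SO upper bound of Anonymous (2026a) matches. For part 2, combine Theorem 1 with $v=(B-1)(X-2\ell-2-m_0)$. If this $v$ is not positive, the right inequality is trivial. ∎

When $r_{\rm SO}=d_F$, Anonymous (2026a) showed that the two rates agree only if $r_{\rm SO}$ linear logit directions cancel completely, which forces $r_{\rm SO}\le X-1$. Part 1 shows that outside that regime the rates can agree for dimensions close to $X(B-1)$.

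## 6 HOW MANY HIDDEN STATES MAKE LEARNING HARD?

Let ${\rm MO}_m$ be the regime that reveals both marginals and also reveals $\mathcal P(x,\cdot)$ for every $x>m$. The case $m=0$ is complete observation, and $m=X$ is MO.

**Theorem 6 (Exponential approach to the SO dimension).** *Under the assumptions of Corollary 5(2), if $m_0+2\le m\le\frac1{36}\log_2X$, then*
$$2^{-9m-1}\le1-\frac{r_{{\rm MO}_m}}{r_{\rm SO}}\le2^{-\lfloor(m-m_0)/2\rfloor}+\frac mX.$$

For even $B$, pooling the action counts of just two follower states therefore raises the effective dimension from zero to at least $(B-1)(X-2)/2$. Appendix D gives the proof.

## 7 CONCLUSION

In the worst case, exact action marginals remove only a vanishing fraction of the effective dimension as $X$ grows, apart from at most one direction. Their value is $\Theta(\log X)$ follower states when the response dimension is the bottleneck, and zero over most of the range in which the number of leader actions is.

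Three limitations remain. The constants in Corollary 5(2) do not match and have not been optimized. Our upper bounds assume $d_L\le B\sqrt X$, although the lower bounds and Corollary 5(1) do not. Finally, the results are statistical, and we make no claim that menus can be computed efficiently.

## REFERENCES

Anonymous. Learning from population marginals: Minimax regret in Stackelberg mean-field games. Under review at ICLR 2027, 2026a.

Anonymous. Reinforcement learning for quantal Stackelberg equilibrium in mean-field games. Under review at ICLR 2027, 2026b.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32, 1946.

S. Chen, M. Wang, and Z. Yang. Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085, 2023.

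A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. *Inventiones Mathematicae*, 2025. arXiv:2409.07658.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.

B. Grün and F. Leisch. Identifiability of finite mixtures of multinomial logit models with varying and fixed effects. *Journal of Classification*, 25, 2008.

Z. Hunter, C. Pohoata, J. Verstraete, and S. Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879, 2026.

R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15, 1968.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

D. Maldague, H. Wang, and D. Zakharov. Heilbronn's triangle problem in three dimensions. arXiv:2510.26644, 2025.

C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.

K. F. Roth. On a problem of Heilbronn, II. *Proceedings of the London Mathematical Society*, 25, 1972.

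H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5, 1992.

## A PROOF OF THE MO UPPER BOUND

### A.1 Rigidity of responses

Extend the logits to $\mathbb C^k$. For row $x$, let $Z_x=\sum_be^{u_{xb}}$, and let $V_x$ be the complex span of the gradients $\nabla u_{xb}$. Call the row *wide* if $\dim V_x>B/2$ or $\dim V_x=B-1$. Call it *exposed* if it is wide and no other row of the same map has the same space.

A *sheet* is a connected complex submanifold $Y$ of codimension one in an open subset of $\mathbb C^k$. Let $N_Y$ be the span of its conormal vectors.

**Lemma 7.** *If $Z_x$ vanishes on a sheet $Y$, then $N_Y\subseteq V_x$. Equality holds if the row is wide.*

*Proof.* Suppose that a nonempty subsum of $Z_x$ vanishes on $Y$. Let $V'$ be spanned by the differences of its gradients. The zero set of the subsum is invariant under translation by the annihilator of $V'$. It has empty interior, because the subsum is positive at real points. Every vector in that annihilator must therefore be tangent to $Y$ everywhere, so $N_Y\subseteq V'$. This proves the first claim.

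Let $d=\dim N_Y\ge1$, and divide the $B$ terms into $g$ groups according to their gradients modulo $N_Y$. Small translations in the annihilator of $N_Y$ keep a point of $Y$ in $Y$. By linear independence of exponentials, each group sum vanishes on $Y$. By the previous paragraph, each group has at least $d+1$ terms.

If $g\ge2$, then $B\ge4$ and
$$\dim V_x\le d+g-1\le g(d+1)/2\le B/2<B-1,$$
so the row is not wide. If $g=1$, then $V_x\subseteq N_Y$. ∎

*Proof of Theorem 2.* Injectivity gives $\dim\sum_xV_x=k$. A row that is not wide falls short of dimension $B-1$ by at least $\max\{1,B/2-1\}\ge(B-1)/3$. A collection of $j\ge2$ rows with the same space falls short of $j(B-1)$ by at least $j(B-1)/2$. The total shortfall is at most $(B-1)\lambda$, so each map has at most $3\lambda$ unexposed rows.

Fix a member $u^0$ of the family, and let $x$ be an exposed row of another member $u$. The two marginals continue to the same meromorphic map $\alpha$. An exponential sum with at least two distinct frequencies has zeros, so $Z_x$ vanishes on some sheet $Y$. Shrink $Y$ until each denominator of $u$ and $u^0$ vanishes either identically or nowhere on it.

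By Lemma 7, a row whose denominator vanishes on $Y$ has a space containing $N_Y=V_x$. That row is then wide, so its space equals $V_x$. Hence $x$ is the only such row of $u$, and near $Y$,
$$\alpha(b)=\mu(x)e^{u_{xb}}/Z_x+\text{a holomorphic function}.\tag{2}$$
Thus $\alpha$ has a pole along $Y$. Some row $x^0$ of $u^0$ must have a denominator vanishing on $Y$, and its space is $V_x$. Suppose that $x^0$ is exposed in $u^0$, so that (2) also holds for it.

If $B\ge3$, the limit of $\alpha(b)/\alpha(B)$ on $Y$ gives $e^{u_{xb}}=e^{u^0_{x^0b}}$ there. The real affine function $u_{xb}-u^0_{x^0b}$ is therefore constant on $Y$, with value in $2\pi i\mathbb Z$. Since $\dim N_Y\ge2$, the sheet lies in no hyperplane. The function is thus constant everywhere, and being real, it is zero.

If $B=2$, write $u^0_{x^01}=\kappa u_{x1}+\kappa'$ with real coefficients, and choose $Y$ inside $\{u_{x1}=\pi i\}$. Then $\kappa'=0$ and $\kappa$ is an odd integer. Exchanging the two maps shows that $1/\kappa$ is also an integer, so $\kappa=\pm1$.

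Distinct exposed rows $x$ give distinct rows $x^0$. Consequently, all but $6\lambda$ rows of $u$ equal a row of $u^0$ up to sign. Label each row of $u$ by such a signed row, or as exceptional if there is none. The labelings define the required classes. ∎

### A.2 Few unknown slopes

Write $\dot u$ for the linear part of an affine map $u$.

**Lemma 8.** *Consider affine logit maps with the same action marginal that coincide outside a set $J$ of rows. They can be split into $O(1)$ parts such that, in each part, all differences $\dot u-\dot u'$ take values in one subspace $W$ of dimension at most $|J|$.*

*Proof.* Fix a member $u^0$. Equate the contributions of the rows in $J$ to the two marginals, and clear denominators. For each $b$, this gives
$$\sum_\iota c_{b\iota}\exp\big(L_\iota(u(p))+L'_\iota(u^0(p))\big)=0.\tag{3}$$
Here $\iota$ ranges over $[B]^J\times[B]^J$, the linear forms $L_\iota,L'_\iota$ are fixed, and the coefficients depend only on $\mu$. Partition the indices by the gradient in $p$ of their exponent. Each block of (3) then sums to zero.

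Split the family according to this partition. Let $W$ consist of the normalized tables $y$, supported on $J$, for which $L_\iota(y)$ is constant on every block. Within a part, all differences $\dot u-\dot u'$ take values in $W$.

Adding $y\in W$ to $u(p)$ multiplies each block of (3) by a common factor, so it preserves the marginal. Fix $u$ and $p$, and let $\nu_x$ be the response in row $x$. Put $\bar y_x=\sum_b\nu_x(b)y_{xb}$. Differentiating the last marginal coordinate twice in direction $y$ gives
$$\sum_{x\in J}\mu(x)\nu_x(B)\big(\bar y_x^2-\operatorname{Var}_{\nu_x}(y_x)\big)=0.$$
If every $\bar y_x$ vanishes, so does every variance, and then $y=0$. Thus $y\mapsto(\bar y_x)_{x\in J}$ is injective on $W$. ∎

### A.3 Small menus

Identify a $k$-dimensional face of the simplex with a subset of $[0,1]^k$.

**Lemma 9.** *Let $F'\subseteq F$ consist of parameters whose logit maps on a $k$-dimensional face coincide outside a common set of at most $m$ rows. Suppose that $D=2^{-9m}k\ge3m^2$. Then some set of*
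$$O\big(\epsilon^{-(k-D+d_L+m(B-1)+1)}\log(e/\epsilon)\big)$$
*commitments contains an $O(\epsilon)$-maximizer over that face of every function (1) with $\theta\in F'$.*

*Proof.* Work in one part from Lemma 8, and fix a member $u^0$ of it. Identify $W$ with a subspace of $\mathbb R^m$. For each pair $i=(\theta,\xi)$, let $p_i$ maximize $f_i$ on the face. Put $\Lambda_i=c(\dot u_i-\dot u^0)$, where the constant $c$ ensures $\|\Lambda_i\|\le1$.

Group the pairs by rounding $\xi$, $f_i(p_i)$ and $e_i=u_i(p_i)-\dot u^0p_i$ to precision $\epsilon$. Only $m$ rows of $e_i$ vary, so there are $O(\epsilon^{-(d_L+1+m(B-1))})$ groups. We have
$$u_i(p_j)-u_j(p_j)=e_i-e_j+(\dot u_i-\dot u^0)(p_j-p_i).$$
By Lipschitz continuity, two pairs in one group therefore satisfy
$$|\Lambda_i(p_j-p_i)|\lesssim\epsilon\quad\Longrightarrow\quad f_i(p_j)\ge f_j(p_j)-O(\epsilon)\ge f_i(p_i)-O(\epsilon).\tag{4}$$

In each group, keep an $\epsilon$-net of the pairs $(p_i,\Lambda_i)$. It has $O(\epsilon^{-O(1)})$ members. Say that $j$ *serves* $i$ if $|\Lambda_i(p_j-p_i)|\le\epsilon$. By Theorem 3, a set in which no member serves another has size at most $N_0=O(\epsilon^{-(k-D)})$.

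By Turán's theorem, every nonempty subset of the net has a member that serves at least a fraction $1/(2N_0)$ of it, counting itself. Greedy selection thus serves the whole net with $O(N_0\log(e/\epsilon))$ members. By (4), their commitments suffice for the whole group. ∎

### A.4 Completion of the proof of Theorem 1

**Menu size.** Take a maximizer of (1) with minimal support. The map $u_\theta$ is injective on the face spanned by that support. Otherwise some segment through the maximizer would keep the response fixed. The objective is affine on such a segment, so we could move to a smaller face without loss.

Set $\lambda=\log_2X/216$ and $m=\lfloor6\lambda\rfloor$, so that $2^{-9m}\ge X^{-1/4}$. Cover each face of dimension at most $\rho$ by an $\epsilon$-net.

On a face of dimension $k>\rho$, we need only consider parameters with injective logit maps. In particular, we may assume $k\le X(B-1)$. Apply Theorem 2, and then apply Lemma 9 to each class. For $X\ge X_0$,
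$$D\ge\tfrac12(B-1)X^{3/4}\ge\max\big\{3m^2,\ d_L+(m+\lambda)(B-1)+1\big\}.$$
The exponent in Lemma 9 is therefore at most $\rho$. Hence there are menus of size $N=O(\epsilon^{-\rho}\log(e/\epsilon))$.

**Regret.** For a fixed game, the menus are deterministic. Given $(h,z,p)$, the reward is determined by $a$, and by (F1) the pair $(a,z')$ takes $O(1)$ values. Hoeffding's inequality and a union bound give an event of probability at least $1-1/T$ on which every menu item's empirical law after $n$ plays has $\ell_1$ error $O(\sqrt{\log(eT)/n})$.

On this event, backward induction using (F3) and the menu property gives $\bar V_h\ge V_h^*-O(\epsilon)$ at all reachable states, where $V_h^*$ is the optimal value. Moreover, $\bar V_h(z)$ exceeds the expected reward plus $\bar V_{h+1}(z')$ by at most $O(\sqrt{\log(eT)/n})$ at a menu item already played $n\ge1$ times. At a grid point or an unplayed item, the excess is at most $H$.

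Telescoping over steps and summing over episodes bounds the expected regret by
$$O\big(T\epsilon+|\mathcal G|+N+\sqrt{NT\log(eT)}\big)=O(T_\rho\log(eT)).\qquad∎$$

## B PROOF OF THE POINT–FLAT SEPARATION THEOREM

Constants in this appendix depend only on $k$. We use induction on $w$. If $w=0$, the hypothesis forces $N\le1$.

Let $w\ge1$. The points are $\epsilon$-separated, so it suffices to rule out $N\ge\epsilon^{D-k}$ for small $\epsilon$. Put
$$\delta=\epsilon^{1/2},\qquad n=\lceil24D\rceil,\qquad\beta=n+w^2+1.$$
Then $n\le\beta\le25D\le k$.

Divide the unit cube into cubes $Q$ of side $\delta$. Discard those with fewer than $c\delta^kN$ points, keeping at least $N/2$ points. For each remaining $Q$, choose $\|\Lambda_Q\|\le1$ and $G_Q\in\mathbb R^{w\times w}$ with singular values in $[\epsilon,1]$ to maximize
$$\frac{|I_Q|}{|\det G_Q|^\beta},\qquad I_Q=\{i:p_i\in Q,\ \|G_Q^{-1}(\Lambda_i-\Lambda_Q)\|\le1\}.\tag{5}$$
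A maximum exists by compactness and upper semicontinuity. Comparison with $(0,\mathrm{Id})$ gives
$$|I_Q|\ge|\det G_Q|^\beta\,\#\{i:p_i\in Q\}.\tag{6}$$

### B.1 Concentrated matrices reduce the number of rows

Suppose that some $Q$ has $|\det G_Q|=\epsilon^{\bar b}$ with $\bar b\ge1/100$. Write its singular values as $\epsilon^{b_l}$, with $1\ge b_1\ge\dots\ge b_w\ge0$. Since $\sum_lb_l=\bar b$, some $j$ has $b_j\ge2^{-j}\bar b$.

Set $s=b_j/2$, so that $2^{-w}/200\le s\le1/2$. Let $\Pi$ project onto the left singular vectors of the $j$ smallest singular values. Then $\|\Pi(\Lambda_i-\Lambda_Q)\|\le\epsilon^{2s}$ for $i\in I_Q$.

Restrict $I_Q$ to its most populated cube of side $\epsilon^{1-s}$. Then restrict to the most populated cell of diameter $\epsilon/4$ for the value $\Pi\Lambda_Qp_i$. There are $O(\epsilon^{-sj})$ such cells. By (6), the number of surviving indices is
$$\gtrsim\epsilon^{\beta\bar b+D+sj-sk}.\tag{7}$$

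For two survivors, $|\Pi\Lambda_i(p_{i'}-p_i)|\le\epsilon/4+\sqrt k\,\epsilon^{1+s}\le\epsilon/2$. Hence $|(\mathrm{Id}-\Pi)\Lambda_i(p_{i'}-p_i)|>\epsilon/2$ when $i\ne i'$. After rescaling the cube, this is a configuration with $w-j$ rows at scale $\epsilon^s/2$. By induction, it has $O(\epsilon^{s512^jD-sk})$ members. However,
$$\beta\bar b+D+sj\le125D\bar b+sj\le251\cdot2^jDs\le502^jDs.$$
This contradicts (7) for small $\epsilon$.

We may therefore assume that $|\det G_Q|>\epsilon^{1/100}$ for every $Q$. In particular, all singular values of every $G_Q$ exceed $\epsilon^{1/100}$.

### B.2 A projection that spreads the matrices uniformly

For $i\in I_Q$, put $\Xi_i=G_Q^{-1}(\Lambda_i-\Lambda_Q)$. If $G'$ has singular values in $[\delta,1]$, then $G_QG'$ is a competitor in (5). Covering a ball of fixed radius $C$ by unit balls gives
$$\#\{i'\in I_Q:\|G'^{-1}(\Xi_{i'}-\Xi_i)\|\le C\}\lesssim|\det G'|^\beta|I_Q|.\tag{8}$$

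Let $\sigma_l(i,i')$ be the larger of $\delta$ and the $l$th singular value of $\Xi_{i'}-\Xi_i$. Fix $i$. Classify $i'$ by dyadic numbers $\sigma_l\in[\delta,1]$ comparable to these values, and by the left singular frame to precision $\min_l\sigma_l$. For given $\sigma$, there are $O((\prod_l\sigma_l)^{-w^2})$ frames $O$. Each class is counted by (8) with $G'=O\operatorname{diag}(\sigma)$. Since $\beta-w^2-n=1$, summing over dyadic values gives
$$\sum_{i'\in I_Q}\prod_l\sigma_l(i,i')^{-n}\lesssim|I_Q|.\tag{9}$$

Let $U$ be a uniformly random $k\times n$ matrix with orthonormal columns. Then
$$\Pr\{\|(\Xi_{i'}-\Xi_i)U\|\le\delta\}\lesssim\prod_l\big(\delta/\sigma_l(i,i')\big)^n.\tag{10}$$
Indeed, with a standard Gaussian matrix in place of $U$, the product has independent Gaussian rows after a rotation, and the bound is immediate. A Gaussian matrix is $U$ times an independent factor whose norm is $O(1)$ with probability at least $1/2$. This proves (10).

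Call $i\in I_Q$ *typical* if at most $C\delta^{wn}|I_Q|$ indices $i'\in I_Q$ satisfy $\|(\Xi_{i'}-\Xi_i)U\|\le\delta$. By (9), (10) and Markov's inequality, we can fix $U$ so that three quarters of $\bigcup_QI_Q$ is typical.

Now group the cubes by three quantities:

1. the center of $Q$ modulo the range of $U$, to precision $\delta$;
2. the matrix $G_Q$, to precision $\epsilon$, choosing a representative $G$ from each class;
3. the matrix $G^{-1}\Lambda_QU$, to precision $1$.

These take $O(\delta^{n-k})$, $O(\epsilon^{-w^2})$ and $O(\epsilon^{-n/100})$ values, respectively. Groups in which fewer than half of the indices are typical contain at most half of all indices. Also, $D+w^2+(n+\beta)/100\le2D$. By (6), some group therefore has an index set $I=\bigcup I_Q$ that is at least half typical and satisfies
$$|I|\gtrsim\delta^{k-n}\epsilon^{2D-k}.\tag{11}$$

We work in this group from now on. Translate its cubes so that they lie in a bounded set within distance $O(\delta)$ of the range of $U$. The matrices
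$$G^{-1}\Lambda_iU=G^{-1}\Lambda_QU+G^{-1}G_Q\Xi_iU$$
lie in one ball of radius $O(1)$. Cover it by $O(\delta^{-wn})$ grid cubes $\Gamma$ of side $\delta$, which we call *slope cells*. Since $G^{-1}G_Q$ is close to the identity, typicality gives
$$\#\{\text{typical }i\in I_Q\text{ in slope cell }\Gamma\}\lesssim\delta^{wn}|I_Q|\qquad\text{for all }Q,\Gamma.\tag{12}$$

### B.3 High frequencies are negligible

Let $\mathfrak m$ be the uniform probability measure on the disjoint balls of radius $\epsilon/4$ around the points $p_i$, $i\in I$. By (11), its density is $O(\epsilon^{-2D}\delta^{n-k})$.

Fix a smooth probability density $\psi$ supported in the ball of radius $1/4$ in $\mathbb R^w$. Put $\psi_\epsilon(z)=\epsilon^{-w}\psi(z/\epsilon)$ and
$$\varrho_i(z)=\int\psi_\epsilon(z-\Lambda_ip)\,d\mathfrak m(p),\qquad z_i=\Lambda_ip_i.$$
By the separation hypothesis, only the ball around $p_i$ contributes at $z_i$. Hence $\varrho_i(z_i)\lesssim\epsilon^{-w}/|I|\lesssim\epsilon^{n-2D-w}$, and so
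$$\varrho_i(z_i)\le\epsilon.\tag{13}$$

Put $R=\epsilon^{-1/4}$, and let $t\in\mathbb R^w$ satisfy $|t|\ge R$. Then $|G^\top t|\ge\epsilon^{-0.24}$. Requiring $U^\top\Lambda_i^\top t$ to lie in a given unit ball confines $G^{-1}\Lambda_iU$ to width $O(\epsilon^{0.24})$ in $n$ orthogonal directions. This region meets $O(\delta^{-wn}\epsilon^{0.24n})$ slope cells. By (12), it contains $O(\epsilon^{0.24n}|I|)$ typical indices.

We use the large sieve inequality. If $f$ is supported in a fixed ball of $\mathbb R^n$, and each unit ball contains at most $K$ of the frequencies $\zeta_i$, then $\sum_i|\hat f(\zeta_i)|^2\lesssim K\|f\|_2^2$. It follows from Cauchy–Schwarz and Plancherel after multiplying $f$ by a smooth cutoff equal to one on its support.

Apply this to the sections of the density of $\mathfrak m$ parallel to the range of $U$. Each has $L^2$ norm $O(\epsilon^{-2D}\delta^{n-k})$, and the nonzero sections occupy transversal volume $O(\delta^{k-n})$. Cauchy–Schwarz and integration over the sections give
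$$\frac1{|I|}\sum_{i\text{ typical}}|\hat{\mathfrak m}(\Lambda_i^\top t)|\lesssim\epsilon^{0.12n-2D}.$$
Integrating against $|\hat\psi(\epsilon t)|$ costs a factor $O(\epsilon^{-w})$, and $0.12n-2D-w\ge0.88D-w>3/2$. By Markov's inequality, at least $|I|/3$ typical indices satisfy
$$\int_{|t|\ge R}|\hat\varrho_i(t)|\,dt\le\epsilon.\tag{14}$$
Call these indices *smooth*.

### B.4 Smooth indices are rare

For each occupied slope cell $\Gamma$, let $\Lambda_\Gamma$ be the matrix of one of its indices, and define
$$\Phi_\Gamma(z)=\int R^w(1+R|z-\Lambda_\Gamma p|)^{-w-1}\,d\mathfrak m(p).$$
This function has integral $O(1)$ and changes by a bounded factor over distances $O(\delta)$. For every index $i$ in $\Gamma$, we have $|(\Lambda_i-\Lambda_\Gamma)p|\lesssim\delta$ on the support of $\mathfrak m$.

Choose a Schwartz function $\chi$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on the unit ball, and put $\chi_R(z)=R^w\chi(Rz)$. For a smooth index $i$ in $\Gamma$, (14) gives $\|\varrho_i-\varrho_i*\chi_R\|_\infty\le\epsilon$. Differentiating the kernel gives $|\nabla(\varrho_i*\chi_R)|\lesssim R\Phi_\Gamma$. Together with (13), these bounds imply
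$$\varrho_i(z)\lesssim\epsilon+\delta R\,\Phi_\Gamma(z_i)\qquad\text{whenever }|z-z_i|\lesssim\delta.\tag{15}$$

Fix $\Gamma$. Assign each cube $Q$ to the grid cube $E\subset\mathbb R^w$ of side $\delta$ that contains the image of its center under $\Lambda_\Gamma$. Suppose that a cube assigned to $E$ contains a smooth index $i$ in $\Gamma$. Then $\Lambda_i$ maps the mass of every cube assigned to $E$ to within $O(\delta)$ of $z_i$. Integrating (15) gives
$$\sum_{Q\text{ assigned to }E}\frac{|I_Q|}{|I|}\lesssim\int_E(\epsilon+\delta R\,\Phi_\Gamma).$$

The sets $E$ are disjoint and lie in a bounded region. Hence the cubes that contain a smooth index in $\Gamma$ satisfy $\sum_Q|I_Q|\lesssim\delta R|I|$. By (12), $\Gamma$ contains $O(\delta^{wn}\delta R|I|)$ smooth indices. Summing over the $O(\delta^{-wn})$ slope cells leaves only $O(\epsilon^{1/4}|I|)$ smooth indices. This contradicts the lower bound $|I|/3$ and proves Theorem 3. ∎

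## C PROOFS OF THE MO LOWER BOUNDS

### C.1 From codes to games

A *$(v,w,d)$-code of dimension $\rho>0$* starts from a fixed map $y(\vartheta,q)\in\mathbb R^w$ that is linear in $\vartheta\in\mathbb R^d$ and affine in $q\in\mathbb R^v$. For every small $\epsilon$, it has $K\gtrsim\epsilon^{-\rho}$ codewords
$$(q^n,\vartheta^n,\zeta^n)\in[0,1]^v\times\mathbb R^d\times[0,1]^{B-1},\qquad|\vartheta^n|\lesssim1,$$
such that, for $n\ne n'$,
$$|q^n-q^{n'}|\gtrsim\epsilon,\qquad|y(\vartheta^n-\vartheta^{n'},q^{n'})|+|\zeta^n-\zeta^{n'}|\gtrsim\epsilon.\tag{16}$$
The code is *untagged* if every $\zeta^n$ is zero.

**Lemma 10.** *An untagged code gives $\mathfrak R^*_{\rm MO}(T)\gtrsim T_\rho$ if*
$$A\ge v+1,\qquad d_F\ge d+1,\qquad X\ge\lceil v/(B-1)\rceil+2w+m_0.$$
*The bound persists if the joint table is revealed outside $2w+m_0$ states. A general code gives the same MO bound with two more states and $2(B-1)$ more feature coordinates.*

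*Proof.* **Responses.** Take $\mu$ uniform, fix a small $\kappa>0$, and put $q(p)_i=2vp(i)-1$ for $i\le v$. Under codeword $n$, write $y=y(\vartheta^n,q(p))$ and use the following rows.

- *Copying rows.* In $\lceil v/(B-1)\rceil$ rows, set $v$ logits outside the last column equal to $\kappa p(1),\dots,\kappa p(v)$.
- *Masking rows when $m_0=0$.* Let $o=\log(\lceil B/2\rceil/\lfloor B/2\rfloor)$. For each $t\le w$, use two rows whose logits on the first $\lceil B/2\rceil$ actions are $\kappa y_t-o$ and $-\kappa y_t-o$, respectively. The probabilities they give to this set of actions sum to one.
- *Masking rows when $m_0=B$.* Divide the coordinates of $\kappa y$ into lists of at most $B-1$ entries. Pad each list with zeros to length $B$, and use its $B$ cyclic shifts as rows. Their average response is uniform. This takes $B\lceil w/(B-1)\rceil\le2w+m_0$ rows.
- *Tag rows, if needed.* Use two rows with response distributions $B^{-1}\mathbf 1\pm\kappa(\zeta^n,-\sum_b\zeta^n_b)$. Append their normalized logits, divided by $\kappa$, to $\vartheta^n$. These coordinates stay bounded as $\kappa\to0$.

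All other logits are zero. At every commitment, the action marginal is the same for all codewords. So is every row other than the masking and tag rows.

**Admissibility.** Put $\tau=\min\{1,B_\Theta\}/2$. For fixed tables $L$, the logits have the form
$$L^0+\kappa\sum_ap(a)\Big(L^{a,0}+\sum_j\vartheta_jL^{a,j}\Big).$$
The entries of $L^0$ are $0$ or $-o$, and they have magnitude at most $\eta\tau/8$ by the definition of $m_0$. Set
$$\theta_1^*=(\tau,\sqrt\kappa\,\vartheta),\qquad\varphi(s,a,x,b)=\Big(\frac12+\frac{L^0_{xb}+\kappa L^{a,0}_{xb}}{\eta\tau},\ \Big(\frac{\sqrt\kappa\,L^{a,j}_{xb}}\eta\Big)_j\Big),$$
padding with zeros. This realizes the logits up to a common shift. For small fixed $\kappa$, all norm and reward constraints hold.

**Disjoint good regions.** Let $\mathcal P_n(p)$ be the joint table under codeword $n$. Choose $p^n$ with $q(p^n)=q^n$, placing the remaining mass on action $v+1$. For a small constant $c>0$, apply (F4) to
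$$g(\mathcal P)=\Big[c\epsilon-\min_{n'}\|\mathcal P-\mathcal P_{n'}(p^{n'})\|_1\Big]_+.$$
This function vanishes at the uniform table, because each $\mathcal P_{n'}(p^{n'})$ has a copying logit of at least $\kappa/(2v)$.

On our tables, $q(p)$, $y$ and $\zeta$ are Lipschitz functions of $\mathcal P$. If $g(\mathcal P_n(p))>0$, then some $n'$ therefore satisfies
$$|q(p)-q^{n'}|+|y(\vartheta^n-\vartheta^{n'},q^{n'})|+|\zeta^n-\zeta^{n'}|\lesssim c\epsilon.$$
For small $c$, (16) forces $n'=n$. The regions $U_n=\{p:g(\mathcal P_n(p))>0\}$ are thus pairwise disjoint. In game $n$, each episode whose first commitment lies outside $U_n$ has regret $\gtrsim\epsilon$.

**Testing.** All $K$ games have the same features and population feedback. Compare them with a reference experiment that has this feedback and in which the bit of (F4) is fair. Let $N_n$ count the episodes played in $U_n$. The relative entropy of the reference transcript with respect to that of game $n$ is $O(\epsilon^2\mathbb E_0N_n)$. Pinsker's inequality and $\sum_nN_n\le T$ give
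$$\frac1K\sum_n\frac{\mathbb E_nN_n}T\le\frac1K+C\epsilon\sqrt{T/K}.$$
For $\epsilon=c'T^{-1/(\rho+2)}$ with small $c'$, this is at most $1/2$. Some game therefore has expected regret $\gtrsim T\epsilon$. ∎

### C.2 Multiscale codes

A *layout* is a finite set of digits. Digit $c$ has a length $s_c>0$, a depth $a_c$, a round $t_c\in[w]$, a position coordinate $i_c\in[v]$ and a parameter coordinate $j_c\in[d']$. It occupies
$$(a_c-s_c,\,a_c]\ \text{ in coordinate }i_c,\qquad(1-a_c-s_c,\,1-a_c]\ \text{ in coordinate }j_c.$$
These intervals must lie in $[0,1]$. Two digits that share a coordinate must have different rounds, and the later digit's interval in that coordinate must lie entirely to the right.

**Lemma 11.** *A layout gives an untagged $(v,w,d'+w)$-code of dimension $\sum_cs_c$.*

*Proof.* Fix a small $\gamma>0$. A codeword is a choice of integers $0\le n_c\le\gamma\epsilon^{-s_c}$, so there are $\gtrsim\epsilon^{-\sum_cs_c}$ codewords. Define
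$$q^n_i=\sum_{i_c=i}\epsilon^{a_c}n_c,\qquad\vartheta^n_j=\sum_{j_c=j}\epsilon^{1-a_c}n_c.$$
These coordinates lie in $[0,1]$. For each digit, write
$$q^n_{i_c}=\bar q_c+\epsilon^{a_c}(n_c+\tau_c),\qquad\vartheta^n_{j_c}=\bar\vartheta_c+\epsilon^{1-a_c}(n_c+\sigma_c).$$
The barred terms collect the earlier rounds. The tails $\tau_c,\sigma_c$ collect the later rounds, and they are $O(\gamma)$ by the ordering of the intervals. In particular, the points $q^n$ are $\epsilon/2$-separated.

Append $w$ parameter coordinates $o_t$, and set
$$y_t(\vartheta,q)=\sum_{t_c=t}\vartheta_{j_c}q_{i_c}-o_t,\qquad o_t^n=\sum_{t_c=t}\Big[\vartheta^n_{j_c}\bar q_c+\epsilon\big(\tfrac12n_c^2+\sigma_cn_c\big)\Big].$$
The offsets are bounded because $s_c\le\min\{a_c,1-a_c\}\le1/2$.

Let $t$ be the first round in which $n$ and $n'$ differ. In that round their barred terms agree. With $e_c=n_c-n'_c$, expansion gives
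$$y_t(\vartheta^n-\vartheta^{n'},q^{n'})=\epsilon\sum_{t_c=t}\Big[-\tfrac12e_c^2+e_c(\tau'_c-\sigma_c)+(\sigma_c-\sigma'_c)\tau'_c\Big].$$
The $e_c$ are integers and are not all zero. For small $\gamma$, the right side is at most $-\epsilon/4$, which proves (16). ∎

**The halving layout.** For each $i\in[v]$ and $t\in[w]$, use a digit in position coordinate $i$ with round $t$, length $2^{-t}$ and depth $1-2^{-t}$. Give every digit its own parameter coordinate. Lemma 11 yields
$$\text{an untagged }(v,w,(v+1)w)\text{-code of dimension }v(1-2^{-w}).\tag{17}$$

This also proves the remark after Theorem 3. Restrict to the most populated cell of diameter $\epsilon/8$ for $y(\vartheta^n,q^n)$, losing a factor $O(\epsilon^{-w})$. The points $q^n$ and the linear parts of $y(\vartheta^n,\cdot)$, scaled by a constant, then satisfy the hypothesis of that theorem at a scale comparable to $\epsilon$.

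### C.3 Proof of Theorem 4

**Part 1.** Take the halving layout with $w=\ell$. The interval $(1-2^{-\ell},1]$ is unused in every position coordinate. Add to each $q_i$ a final term $\epsilon n_i^*$, where $n_i^*$ is an integer in $[0,\gamma\epsilon^{-2^{-\ell}}]$. The number of codewords becomes $\gtrsim\epsilon^{-v}$, and their positions remain $\epsilon/2$-separated.

The new terms only add $O(\gamma)$ to the tails $\tau_c$. The proof of Lemma 11 therefore still separates codewords that differ in an original digit.

For small $\epsilon$, the vector $n^*$ takes at most $\epsilon^{-v2^{-\ell}}\le\epsilon^{-(B-1)}$ values. Map these injectively to the $\epsilon$-grid of $[0,1]^{B-1}$, and use the image as the tag $\zeta$. The tag separates all remaining pairs. We obtain a $(v,\ell,(v+1)\ell)$-code of dimension $v$, and Lemma 10 applies.

**Part 2.** Write $r=r_{\rm SO}$. By enlarging $C_0$, we may assume that $X\ge4m_0$ and $r\ge2$.

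Suppose first that $r<X/4$. Take $v=w=d=r-1$ and $y(\vartheta,q)=\vartheta$, and let $\vartheta^n=q^n$ range over an $\epsilon$-grid. This code has dimension $r-1$ and needs at most $3v+m_0\le X$ states.

Suppose now that $r\ge X/4$. We use a layout that shares parameter coordinates. For a large constant $C$, put
$$L=\lfloor X^{1/3}\rfloor,\qquad v=\lfloor(1-CX^{-1/3})r\rfloor,\qquad g=\lceil v/L^2\rceil.$$
For $i\in[v]$ and $l\in[L]$, use a digit with length $1/(L+1)$, depth $l/(L+1)$, position coordinate $i$, parameter coordinate $i+gl$ and round $2\lceil i/g\rceil+l$.

In a position coordinate, the round increases and the interval moves right as $l$ increases. In parameter coordinate $j$, the round equals $2\lceil j/g\rceil-l$, so the same happens as $l$ decreases. This is therefore a layout. Its code satisfies
$$w\le3L^2,\qquad d\le v(1+1/L)+4L^2.$$
Since $X/4\le r\le\min\{d_F,A-1,X(B-1)\}$, the conditions of Lemma 10 hold once $C$ is large in terms of $B_0$. The dimension of the code is
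$$\frac{vL}{L+1}\ge\big(1-(C+1)X^{-1/3}\big)r-1.\qquad∎$$

## D PROOF OF THEOREM 6

For the lower bound on $r_{{\rm MO}_m}$, use (17) with $v=(B-1)(X-m)$ and $w=\lfloor(m-m_0)/2\rfloor$. Place the masking rows among the $m$ hidden states. Since $(v+1)w+1\le XB\ell$, Lemma 10 gives
$$r_{{\rm MO}_m}\ge(B-1)(X-m)(1-2^{-w})\ge\big(1-2^{-w}-m/X\big)r_{\rm SO}.$$

For the upper bound, put $\rho=(1-2^{-9m-1})X(B-1)$. The grid $\mathcal G$ affinely spans the simplex, so playing it determines the logit maps of all revealed rows. Restrict the fiber to parameters that agree with these rows.

As in Appendix A.4, we need only consider faces of dimension $k\le X(B-1)$, and we cover those with $k\le\rho$ by nets. For $k>\rho$ and $X\ge X_0$, the bound $2^{-9m}\ge X^{-1/4}$ gives
$$2^{-9m}k\ge3m^2,\qquad d_L+m(B-1)+1\le2^{-9m-1}X(B-1).$$
Lemma 9 therefore gives menus of size $O(\epsilon^{-\rho}\log(e/\epsilon))$. The regret analysis in Appendix A.4 then yields $r_{{\rm MO}_m}\le\rho$. ∎
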